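\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dc}{\mathsf{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\bf Gaussian Approximation without Weak Dependence for the
Quasi-Likelihood Estimator in Nonlinear Time Series Models:
the Exponent $1/6$}
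\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the quasi-likelihood estimator in autoregressions whose conditional
mean is a known function of a linear index in $p$ lagged responses and
covariates. Debaly and Zotsa-Ngoufack proved a Berry--Esseen bound for the
studentized estimator under stationarity and geometrically decaying dependence.
The models fitted in their application turn out to be bistable, which leads us
to ask what remains when the dependence assumption is removed. We answer this
for bounded data with strictly exogenous, non-collinear and otherwise arbitrary
covariates. If the responses are Markov of order $p$ given the covariates, with
conditional densities at most $B$, then the studentized estimator is within
$C(B^{2p}/n)^{1/6}$ of the Gaussian law, uniformly over convex sets. No
stationarity, mixing or convergence of the information matrix is needed. The
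rate is exact: for $p=1$ it is attained up to a constant throughout the range
$n^{\varepsilon}\le B\le\sqrt n$. The main tool is a martingale inequality
adapted from the solution of the maximum overhang problem. For the beta
autoregression, a sample size polynomial in the precision suffices for valid
inference, even when the dependence lasts for an exponentially long time.
\end{abstract}

\section{Introduction}

Many autoregressions for non-Gaussian data specify the conditional mean through
a link function. Examples are the Poisson autoregression \citep{FRT}, dynamic
binary response models \citep{KS} and beta autoregressions for realized
correlations \citep{GK}. \citet{DZ} treat such models together through the
single restriction
\begin{equation}\label{eq:model}
  \E[Y_t\mid\cF_{t-1}]
  =g\Big(\omega+\sum_{i=1}^p\alpha_iY_{t-i}+\gamma^\top X_{t-1}\Big).
\end{equation}
They show that every projection of the studentized quasi-likelihood estimator is
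within $O(\log n/\sqrt n)$ of the normal law, provided that responses and
covariates are stationary with geometrically decaying functional dependence
coefficients.

Their application gives two reasons to ask what happens without that proviso.
The covariates are squared daily index returns, a standard example of slowly
decaying dependence \citep{DGE}. Also, the fitted recursions are not
contractions: with the covariates set to zero, each of the ten has two stable
equilibria (Section~\ref{sec:data}). A beta autoregression with two stable
equilibria and precision $\phi$ stays near one of them for a time exponential in
$\phi$. A sample may contain no switch, one switch or a few, so the information
matrix need not be close to any deterministic matrix.

The Berry--Esseen bounds that we know from the literature exclude this
situation. Those for martingales \citep{Bol}, including self-normalized ones
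\citep{FS}, need the conditional variance to be close to a constant. For Markov
chains, \citet{WLKR} obtain this from a spectral gap. The bounds of \citet{Jir}
and \citet{CLZ} need summable functional dependence. The nonstationary results
of \citet{DH} and \citet{WH} need uniform ellipticity and uniform mixing,
respectively. Mixed normal limit theorems \citep[Chapter~3]{HH} allow a random
information matrix, but they give no rate and no uniformity over models.

We determine the worst-case error when nothing is assumed about the decay of
dependence. There are two obstacles. The standard error is random at first order
and is built from the same noise as the score, so it cannot be replaced by a
limit. Moreover, arbitrary covariates change the transition law at every step,
so there is no invariant measure and there are no identically distributed
regeneration cycles. In place of these we use an \emph{upper} bound $B$ on the
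conditional density of the response. We obtain three results.

\begin{enumerate}
\item[(i)] \emph{A Berry--Esseen bound free of dependence constants.} For
bounded data and strictly exogenous covariates, the studentized estimator is
within $C(B^{2p}/n)^{1/6}$ of the Gaussian law over all convex sets
(Theorem~\ref{th:main}). This follows from a bound for self-normalized
martingales of time-inhomogeneous Markov chains (Proposition~\ref{pr:mart}).

\item[(ii)] \emph{A matching lower bound.} Already for the linear link and
$p=1$, the error can be of order $(B^2/n)^{1/6}$ whenever
$n^\varepsilon\le B\le\sqrt n$, and it can be $n^{-1/6-o(1)}$ with $B=\log^2n$
(Theorem~\ref{th:lower}).

\item[(iii)] \emph{Inference in bistable models.} The usual confidence intervals
and Wald tests have the error in (i) (Corollary~\ref{cor:wald}). For the beta
autoregression this is at most a power of $\phi$ times $n^{-1/6}$
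(Corollary~\ref{cor:beta}). In the bistable case, by contrast, any geometric
decay rate of the dependence is exponentially close to one
(Proposition~\ref{pr:slow}).
\end{enumerate}

The exponent is $\frac12-\frac13$, and the $\frac13$ has appeared in two other
problems from which we borrow. \citet{PPTWZ} proved that $n$ stacked blocks can
overhang a table by at most order $n^{1/3}$. They follow the second moment and
the mean absolute difference of a mass distribution, and our
Lemma~\ref{lem:var} uses the same two quantities. In the coin problem one asks
how many states a time-dependent automaton needs to detect a bias $n^{-a}$ in
$n$ tosses \citep{BGW}. \citet{BGZ} showed that the answer changes from
logarithmic to polynomial at $a=1/3$. Our lower bound uses their idea of a
recursion that needs no memory stack. The passage from smooth functions to
indicators follows the Lindeberg replacement and recursion of \citet{Bol}.

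Section~\ref{sec:model} fixes the notation and gives examples.
Section~\ref{sec:main} states the upper bound and its consequences, and
Section~\ref{sec:lower} the lower bound. Section~\ref{sec:data} examines the
fitted models of \citet{DZ}, and Section~\ref{sec:end} lists what is left open.
The proofs are in the supplementary material at the end.

\section{Models and estimators}\label{sec:model}

We observe $Y_{-p+1},\dots,Y_n$ and $X_0,\dots,X_{n-1}$, where $p\ge1$. The
covariates are strictly exogenous, in the sense that the model holds
conditionally on their whole path. We therefore treat them as deterministic and
put $\cF_t=\sigma(Y_s:s\le t)$. The law of the initial values is arbitrary.

Let $Z_{t-1}=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top\in\R^d$ and
$\eta_t(\theta)=\theta^\top Z_{t-1}$. Then \eqref{eq:model} says that
$e_t=Y_t-g(\eta_t(\theta_0))$ is a martingale difference. The estimator
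$\wh\theta_n$ solves
\begin{equation}\label{eq:qmle}
  \frac1n\sum_{t=1}^n\big(Y_t-g(\eta_t(\theta))\big)Z_{t-1}=0 .
\end{equation}
Put
\[
  S_n=\frac1n\sum_{t=1}^ne_tZ_{t-1},\quad
  A_n=\frac1n\sum_{t=1}^ng'(\eta_t(\theta_0))Z_{t-1}Z_{t-1}^\top,\quad
  L_n=\frac1n\sum_{t=1}^ne_t^2Z_{t-1}Z_{t-1}^\top .
\]
Let $\wh A_n,\wh L_n$ be the same matrices evaluated at $\wh\theta_n$, and let
$\wh V_n=\wh A_n^{-1}\wh L_n\wh A_n^{-1}$. For an $r\times d$ matrix $R$ with
orthonormal rows, define
\[
  \wh H_n=\sqrt n\,\wh L_n^{-1/2}\wh A_n(\wh\theta_n-\theta_0),\qquad
  \wh T_n(R)=\sqrt n\,(R\wh V_nR^\top)^{-1/2}R(\wh\theta_n-\theta_0).
\]
Both are set to zero when undefined. The first is the statistic of \citet{DZ}.
The second is the robust $t$-ratio when $r=1$, and its squared norm is the Wald
statistic.

We say that a family of laws is \emph{$B$-dominated} if there is a probability
measure $\nu$ with respect to which all of them have densities at most $B$.
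Necessarily $B\ge1$.

\subsection{Autoregressions with finitely many values}

Laws on a common set of $B$ points are $B$-dominated by the uniform
distribution. This covers binary responses and bounded counts. Transition
probabilities may vanish, and the chain may be reducible or periodic.

\subsection{Beta autoregressions}\label{sec:beta}

Let $g$ be a distribution function with a positive, bounded and Lipschitz
density, such as the logistic or the normal one, and let
\begin{equation}\label{eq:beta}
  Y_t\mid\cF_{t-1}\sim\mathrm{Beta}\big(\phi\mu_t,\phi(1-\mu_t)\big),
  \qquad \mu_t=g(\eta_t(\theta_0)),\qquad \phi\ge1 .
\end{equation}
If $\theta_0$ and the covariates are bounded, then $\mu_t\in[a,1-a]$ for some
$a>0$. The density $f_\mu$ with mean $\mu$ has Fisher information
$I(\mu)=\phi^2\{\psi_1(\phi\mu)+\psi_1(\phi-\phi\mu)\}$, where
$\psi_1(x)\le x^{-1}+x^{-2}$ is the trigamma function. Thus
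$I(\mu)\le4\phi/a^2$, and by the Cauchy--Schwarz inequality
\[
  \int_0^1\sup_{a\le\mu\le1-a}f_\mu(y)\,dy
  \le1+\int_a^{1-a}\!\!\int_0^1|\partial_\mu f_\mu(y)|\,dy\,d\mu
  \le1+\frac{2\sqrt\phi}{a}.
\]
The conditional laws are therefore $B$-dominated with $B=1+2\sqrt\phi/a$,
whatever the dynamics of the recursion.

\section{Large sample properties}\label{sec:main}

We first reduce the estimator to a self-normalized martingale
(Lemmas~\ref{lem:ell} and~\ref{lem:loc}). We then approximate the law of that
martingale (Lemmas~\ref{lem:var} and~\ref{lem:smooth},
Proposition~\ref{pr:mart}) and deduce Theorem~\ref{th:main}.

Fix $K\ge2$. The letter $C$ denotes constants, changing from line to line, that
are at most $K^c$ for some $c$ depending only on the dimensions. They never
depend on $n$ or $B$. Conditions on conditional laws are required for all values
of the lags.

\begin{assumption}[Finite memory and domination]\label{as:dom}
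For each $t$, the law of $Y_t$ given $\cF_{t-1}$ depends on the past responses
only through $Y_{t-1},\dots,Y_{t-p}$. As these lags vary, it ranges over a
$B$-dominated family.
\end{assumption}

The conditional law and the dominating measure may depend on $t$ and on the
covariates in any way.

\begin{assumption}[Bounds]\label{as:bd}
We have $|Y_t|\le K$, $\|X_t\|\le K$ and
$\mathrm{Var}(Y_t\mid\cF_{t-1})\ge1/K$. The link is differentiable, $g'$ is
$K$-Lipschitz, $0<g'\le K$, and $g'(\eta_t(\theta_0))\ge1/K$.
\end{assumption}

\begin{assumption}[No collinearity]\label{as:col}
With $\wt X_t=(1,X_t^\top)^\top$, we have
$\sum_{t=n-k}^{n-1}\wt X_t\wt X_t^\top\succeq(k/K)I$ for all integers
$\sqrt n\le k\le n$.
\end{assumption}

The covariates may thus have breaks, bounded trends or long memory, and their
empirical moments need not converge. If they are random, the bounds below hold
after adding the probability that Assumption~\ref{as:col} fails.

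Let $n'=\lfloor n/(p+1)\rfloor$. Cut $\{1,\dots,n\}$ into consecutive blocks
$I_1,\dots,I_{n'}$ of length $p+1$, except that the first also takes the
remainder. Put $\cG_0=\cF_0$ and $\cG_j=\cF_{\max I_j}$. Define $\bar A_n$ and
$\bar L_n$ by replacing each summand of $A_n$ and $L_n$ with $t\in I_j$ by its
conditional expectation given $\cG_{j-1}$. These random matrices take the place
of the ergodic limits of the stationary theory.

\begin{lem}\label{lem:ell}
Under Assumptions~\ref{as:dom}--\ref{as:col}, for $\sqrt{n'}\le k\le n'$ and all
values of the responses,
\[
  \sum_{j>n'-k}\ \sum_{t\in I_j}\E[Z_{t-1}Z_{t-1}^\top\mid\cG_{j-1}]
  \succeq C^{-1}kI .
\]
In particular the eigenvalues of $\bar A_n$ and $\bar L_n$ lie in $[1/C,C]$.
\end{lem}

\begin{lem}\label{lem:loc}
Let $r_n=\sqrt{\log n/n}$. Under Assumptions~\ref{as:dom}--\ref{as:col} and for
$n\ge C$, with probability at least $1-1/n$, equation \eqref{eq:qmle} has a
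unique root and
\begin{gather*}
  \|S_n\|+\|\wh\theta_n-\theta_0\|+\|\wh A_n-\bar A_n\|+\|\wh L_n-\bar L_n\|
  \le Cr_n,\\
  \|\wh A_n(\wh\theta_n-\theta_0)-S_n\|\le Cr_n^2 .
\end{gather*}
\end{lem}

It remains to study $\sqrt n\,S_n$ multiplied by a function of
$(\bar A_n,\bar L_n)$. We do so in a general setting. Let states $\xi_t$ and
vectors $U_t\in\R^d$ be adapted to a filtration $(\cG_t)$, and suppose the
following.
\begin{enumerate}
\item[(M1)] The law of $(\xi_t,U_t)$ given $\cG_{t-1}$ depends only on $t$ and
$\xi_{t-1}$. The transition kernels of $(\xi_t)$ satisfy
$P_t(x,\cdot)\le N\nu_t$ for all $x$, where the $\nu_t$ are probability measures.
\item[(M2)] For every value of $\xi_{t-1}$, the vector $U_t$ is conditionally
centred and $\|U_t\|\le K$. The vectors $h_t=h_t(\xi_{t-1})\in\R^{d'}$ satisfy
$\|h_t\|\le K$.
\end{enumerate}
The normalization will be a function of the average of the $h_t$. Write
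$\Sigma_t=\E[U_tU_t^\top\mid\xi_{t-1}]$ and $\bar d=d+d'$. The constants $C$ do
not depend on $N$.

For a martingale of length $k$ with values in $[-1,1]$, the expected sum of the
absolute increments can be of order $\sqrt k$ \citep{MZ}. The next lemma shows
that it is much smaller when the martingale is a function of a dominated chain.
This is the only place where domination is used.

\begin{lem}\label{lem:var}
Assume \emph{(M1)}. Let $u_0,\dots,u_k$ be real measurable functions of the state
with $|u_t|\le1$ and $|u_{t-1}-P_tu_t|\le1/k$. For every initial law,
\[
  \sum_{t=1}^k\E\big|u_t(\xi_t)-P_tu_t(\xi_{t-1})\big|\le160\,(Nk)^{1/3}.
\]
\end{lem}

Lemma~\ref{lem:var} limits how much the increments $U_t$ can reveal about the
future of the chain. We can therefore replace them by
$\wt U_t=\Sigma_t^{1/2}G_t$, where the $G_t$ are independent standard Gaussian
vectors, independent of everything else, while keeping the chain as it is.

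\begin{lem}\label{lem:smooth}
Assume \emph{(M1)} and \emph{(M2)}. Put $\zeta_t=(U_t/\sqrt k,\,h_t/k)$,
$\wt\zeta_t=(\wt U_t/\sqrt k,\,h_t/k)$ and $q=\bar d+5$. Let $\Psi(y,x)$ be
measurable, with continuous partial derivatives in $y\in\R^{\bar d}$ of orders
$0,\dots,\bar d+3$, all bounded by $(1+\|y\|)^q$. For every initial law,
\[
  \Big|\E\Psi\Big(\sum_{t=1}^k\zeta_t,\xi_k\Big)
      -\E\Psi\Big(\sum_{t=1}^k\wt\zeta_t,\xi_k\Big)\Big|
  \le C\Big(\frac{N^2}{k}\Big)^{1/6}.
\]
\end{lem}

No regularity in $x$ is required, so the test function may depend on the chain
after time $k$. This allows us to apply the lemma on successive time intervals
whose lengths halve. For a random vector $W\in\R^r$, let
\[
  \dc(W)=\sup_{\cC}\big|\P(W\in\cC)-\Phi_r(\cC)\big|,
\]
where $\cC$ ranges over convex Borel sets and $\Phi_r$ is the standard Gaussian
measure.

\begin{prop}\label{pr:mart}
Assume \emph{(M1)} and \emph{(M2)}, and let $\bar h=n^{-1}\sum_{t\le n}h_t$. Let
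$\cD\subset\R^{d'}$ be compact and convex. Let $w$ be an $r\times d$ matrix
function on the open $1/K$-neighbourhood of $\cD$, with $ww^\top\succeq I_r/K$
and with continuous derivatives of orders $0,\dots,\bar d+3$ bounded by $K$.
Suppose that, for every sequence of states, $\bar h\in\cD$,
\[
  w(\bar h)\Big(\frac1n\sum_{t=1}^n\Sigma_t\Big)w(\bar h)^\top=I_r,
  \qquad
  \sum_{t=n-k+1}^n\Sigma_t\succeq\frac kK\,I_d\quad(\sqrt n\le k\le n).
\]
Then $W=n^{-1/2}w(\bar h)\sum_{t\le n}U_t$ satisfies
$\dc(W)\le C(N^2/n)^{1/6}$.
\end{prop}

Applied to the blocks $I_j$ with $N=B^p$, this gives the main result.

\begin{theo}\label{th:main}
Consider model \eqref{eq:model} under Assumptions~\ref{as:dom}--\ref{as:col}.
There is a constant $c$, depending only on $d$, such that
\[
  \dc(\wh H_n)+\sup_R\dc\big(\wh T_n(R)\big)
  \le K^c\Big(\frac{B^{2p}}{n}\Big)^{1/6}.
\]
\end{theo}

Intervals and balls are convex, so the next statement is immediate.

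\begin{cor}\label{cor:wald}
Under Assumptions~\ref{as:dom}--\ref{as:col}, the one- and two-sided normal
confidence intervals for a coordinate of $\theta_0$, with standard error
$\{(\wh V_n)_{jj}/n\}^{1/2}$, have coverage within $C(B^{2p}/n)^{1/6}$ of the
nominal level. The same bound holds for the level error of the $\chi^2$ Wald test
of a linear hypothesis.
\end{cor}

In \eqref{eq:beta} the conditional variance is $\mu_t(1-\mu_t)/(1+\phi)$. With
Section~\ref{sec:beta}, we may therefore take $K$ of order $\phi$ and $B$ of
order $\sqrt\phi$ in Theorem~\ref{th:main}.

\begin{cor}\label{cor:beta}
Consider the beta autoregression \eqref{eq:beta} with $\|\theta_0\|\le K_0$ and
$\|X_t\|\le K_0$, and let Assumption~\ref{as:col} hold with $K_0$ in place of
$K$. There are $C_0=C_0(g,K_0,d)$ and $c=c(d)$ such that, for all $\phi\ge1$ and
all initial values,
\[
  \dc(\wh H_n)+\sup_R\dc\big(\wh T_n(R)\big)\le C_0\,\phi^{c}\,n^{-1/6}.
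\]
\end{cor}

\section{Optimality of the rate}\label{sec:lower}

Neither the power of $n$ nor the power of $B$ in Theorem~\ref{th:main} can be
improved when $p=1$.

\begin{theo}\label{th:lower}
There are absolute constants $c_*$ and $n_0$ with the following property. Let
$n\ge n_0$ and $\log^2n\le B\le\sqrt n$. There is a model \eqref{eq:model} with
$p=1$, $g=\mathrm{id}$, one covariate and $\theta_0=0$, satisfying
Assumptions~\ref{as:dom}--\ref{as:col} with this $B$ and $K=3$, in which the
$t$-ratio $\wh T_n$ of the intercept obeys
\[
  \P(\wh T_n>0)\ge\frac12+
  \exp\Big(-c_*\frac{\log n}{\log B}\Big)\Big(\frac{B^2}{n}\Big)^{1/6}.
\]
In this model the law of $Y_t$ given $(Y_{t-1},X_{t-1})$ does not depend on $t$.
\end{theo}

For $B\ge n^\varepsilon$ the exponential factor is bounded below, so the
worst-case error is exactly of order $(B^2/n)^{1/6}$. In particular, for $p=1$
and fixed $K\ge3$, the Gaussian approximation holds uniformly over the class if
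and only if $B=o(\sqrt n)$. For $B=\log^2n$ the factor is $n^{-o(1)}$. Hence no
bound of the form $CB^{a'}n^{-a}$ with $a>1/6$ is possible, however large $a'$
is. The theorem concerns only the sign of the estimation error, so a different
standard error would not help.

In the example, the covariate serves as a clock, and the response stores the
state of an automaton that reads the signs of the errors. With at most $B$
states, the automaton simulates a random walk until it has moved a distance of
about $(Bn)^{1/3}$. The side on which the walk exits sets the variance of the
remaining observations.

\section{The real data analysis revisited}\label{sec:data}

Put $\bar\alpha=\sum_i\alpha_i$. When all $\alpha_i\ge0$, we call $y$ a
\emph{stable equilibrium} if $y=g(\omega+\bar\alpha y)$ and
$\bar\alpha g'(\omega+\bar\alpha y)<1$. For a stationary causal function $Y$ of
i.i.d.\ innovations, let $\Theta_{m,q}(Y)=\sum_{t\ge m}\|Y_t-\wt Y_t\|_q$, where
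$\wt Y_t$ is computed with the innovation at time zero resampled \citep{Wu}.
Assumption~3.1 of \citet{DZ} requires $\Theta_{m,q}(Y)=O(\rho^m)$ for some
$\rho<1$ and some $q>3$.

\begin{prop}\label{pr:slow}
Consider \eqref{eq:beta} with $\gamma=0$, all $\alpha_i\ge0$, and two stable
equilibria. There is $c>0$, independent of $\phi$, such that if a stationary
causal solution satisfies $\Theta_{m,q}(Y)=O(\rho^m)$ for some $q\ge1$ and
$\rho\in(0,1)$, then $\rho\ge1-4e^{-c\phi}$.
\end{prop}

\citet{DZ} fit the logistic link with $p=7$ to ten series of realized
correlations. All seventy estimated lag coefficients are positive. On the
correlation scale $x=2y-1$, and with the covariates set to zero, the equilibrium
equation is
\[
  x=\tanh(ax+\delta),\qquad a=\bar\alpha/4,\quad\delta=\omega/2+a .
\]
It has two stable solutions exactly when $a>1$ and $|\delta|<\delta_c$, where
$\delta_c=ax_c-\operatorname{artanh}x_c$ and $x_c=\sqrt{1-1/a}$.
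Table~\ref{tab} shows that this holds for every pair.

\begin{table}[ht]
\centering
\caption{Bistability of the fitted models, computed from the point estimates of
\citet{DZ} with the covariates set to zero.}\label{tab}
\smallskip
\begin{tabular}{lrrr@{\qquad}lrrr}
\toprule
Pair & $a$ & $\delta$ & $\delta_c$ & Pair & $a$ & $\delta$ & $\delta_c$\\
\midrule
MSFT--TSLA & 1.058 & $0.007$  & 0.009 & TSLA--AAPL & 1.105 & $-0.004$ & 0.022\\
MSFT--NVDA & 1.158 & $-0.020$ & 0.040 & TSLA--AMZN & 1.132 & $-0.017$ & 0.031\\
MSFT--AAPL & 1.324 & $-0.088$ & 0.113 & NVDA--AAPL & 1.228 & $-0.050$ & 0.068\\
MSFT--AMZN & 1.238 & $-0.056$ & 0.073 & NVDA--AMZN & 1.179 & $-0.033$ & 0.048\\
TSLA--NVDA & 1.219 & $-0.051$ & 0.064 & AAPL--AMZN & 1.221 & $-0.046$ & 0.065\\
\bottomrule
\end{tabular}
\end{table}

For MSFT--AAPL, for instance, the stable correlations are about $0.64$ and
$-0.83$. If both covariates are set to $10^{-4}$, their reported order of
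magnitude, all pairs except MSFT--TSLA remain bistable. These are statements
about the fitted recursions, and they do not show that the correlations
themselves have a second regime. Nor do they contradict the theorem of
\citet{DZ}, which concerns a fixed model. They show that at these parameter
values the time scale $1/(1-\rho)$ in its hypothesis grows exponentially with the
precision. The sample size required by Corollary~\ref{cor:beta} grows
polynomially.

\section{Concluding remarks}\label{sec:end}

For a fixed weakly dependent model, the rate of \citet{DZ} is faster than ours.
Theorems~\ref{th:main} and~\ref{th:lower} describe what holds uniformly over
models and covariate paths. We have not optimized the power of $K$, and the bound
is not numerically useful at the sample size of the application. We have assumed
bounded data and strict exogeneity. Some restriction on feedback is needed,
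since a covariate could otherwise store the partial sums of the errors, as in a
unit root regression. The lower bound is proved for $p=1$ and $B\ge\log^2n$, and
it uses a specially designed conditional law. We do not know the exact rate for
bounded $B$, or for the beta family itself.

\newpage
\section*{Supplementary material}

\paragraph*{Proof of Theorem~\ref{th:main}}
We may assume $n\ge C$, since otherwise the bound exceeds $2$ for a suitable $c$.

\step{Step 1 (the block chain).}
Let $\xi_j$ consist of the last $p$ responses of $I_j$, and let $\xi_0$ be the
initial values. Put
\[
  U_j=\sqrt{\frac{n'}n}\sum_{t\in I_j}e_tZ_{t-1},\qquad
  h_j=\Big(\frac{n'}n\sum_{t\in I_j}
     \E\big[g'(\eta_t(\theta_0))Z_{t-1}Z_{t-1}^\top\mid\cG_{j-1}\big],\
     \Sigma_j\Big).
\]
Applying Assumption~\ref{as:dom} to each of the last $p$ responses of a block
shows that the law of $\xi_j$ given $\cG_{j-1}$ is at most $B^p$ times the product
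of their dominating measures. So (M1) holds with $N=B^p$. Since $|e_t|\le2K$,
(M2) holds with $C$ in place of $K$. By the orthogonality of martingale
differences,
\[
  \frac1{\sqrt{n'}}\sum_jU_j=\sqrt n\,S_n,\qquad
  \frac1{n'}\sum_j\Sigma_j=\bar L_n,\qquad \bar h=(\bar A_n,\bar L_n).
\]
Lemma~\ref{lem:ell} and the lower bound on the conditional variance give
$\sum_{j>n'-k}\Sigma_j\succeq C^{-1}kI$ for $k\ge\sqrt{n'}$.

\step{Step 2 (the normalization).}
Let $\cD$ be the set of pairs $(A,L)$ of symmetric matrices with eigenvalues in
the interval $[1/C,C]$ of Lemma~\ref{lem:ell}. It is compact and convex. Each of
our statistics has the form
$T=\sqrt n\,w(\wh A_n,\wh L_n)\wh A_n(\wh\theta_n-\theta_0)$, where
\[
  w(A,L)=L^{-1/2}\qquad\text{or}\qquad
  w(A,L)=(RA^{-1}LA^{-1}R^\top)^{-1/2}RA^{-1}.
\]
In both cases $wLw^\top=I$, and hence $ww^\top\succeq I/\|L\|$. On a
$1/C$-neighbourhood of $\cD$, all the matrices being inverted have eigenvalues in
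$[1/C,C]$, uniformly in $R$. The formula
$M^{-1/2}=\pi^{-1}\int_0^\infty(M+vI)^{-1}v^{-1/2}dv$ then shows that the
derivatives of $w$ up to order $\bar d+3$ are at most $C$ there.
Proposition~\ref{pr:mart} gives $\dc(W)\le C(B^{2p}/n)^{1/6}$ for
$W=\sqrt n\,w(\bar A_n,\bar L_n)S_n$.

\step{Step 3 (the remainder).}
For a convex set $\cC$, the shell $\{z:\dist(z,\partial\cC)\le u\}$ is the
difference of two nested convex sets. Its Gaussian measure is at most $c_ru$,
where $c_r$ depends only on $r$ \citep[Corollary~3.2]{BR}. Hence, for any random
vectors $W,W'$ and any $u>0$,
\begin{align}
  \P\big(\dist(W,\partial\cC)\le u\big)&\le c_ru+2\dc(W),\label{eq:shell}\\
  \dc(W')&\le3\dc(W)+c_ru+\P(\|W'-W\|>u).\label{eq:pert}
\end{align}
On the event of Lemma~\ref{lem:loc} we have
$\|T-W\|\le C\sqrt n\,r_n^2\le Cn^{-1/6}$. The theorem follows from
\eqref{eq:pert}. \done

\bigskip
The lower bound uses the following construction. An \emph{automaton} of length
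$m$ and width $v$ reads independent uniform signs $\epsilon_1,\dots,\epsilon_m$.
It starts from a fixed state $\kappa_0$ and updates its state by
$\kappa_t=f_t(\kappa_{t-1},\epsilon_t)\in\{1,\dots,v\}$. Its output
$\chi\in\{-1,0,1\}$ is a function of $\kappa_m$. Call a pair $(\chi,\Xi)$
\emph{balanced} if $\P(\chi\ne0)\ge1/2$ and its law is unchanged when either
coordinate changes sign. The automaton has \emph{gain} $\ell$ if
$(\chi,\sum_{t\le m}\epsilon_t-\ell\chi)$ is balanced.

\begin{lem}\label{lem:aut}
Let $b_1=b$ and $b_2,\dots,b_k\in[1,b]$ be positive integers. There is an
automaton with gain $\ell=b_1\cdots b_k$, width at most $6kb$ and length at most
$12^k\ell^3/b$.
\end{lem}

\paragraph*{Proof of Theorem~\ref{th:lower}}
In this proof all constants are absolute and $n$ is large.

\step{Step 0 (parameters).}
Put $c_0=10^{-5}$ and
\[
  k=\lceil3\log n/\log B\rceil,\qquad b=\lfloor c_1B/k\rfloor,\qquad
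  \ell_*=(c_0\,nb\,12^{-k})^{1/3},
\]
where $c_1\le1/12$ is a small constant. Since $B\ge\log^2n$, we have
$k=o(\log n)$. Hence $12^k=n^{o(1)}$, $b\ge\sqrt B$ and
$b^k\ge n^{3/2}>\ell_*$. We also have $12^kb^2\le c_0n$, that is, $\ell_*\ge b$.
This is clear if $B<n^{1/4}$. Otherwise $k\le12$, and it holds by the choice of
$c_1$.

Let $j$ be the largest integer with $b^j\le\ell_*$, so that $1\le j<k$. Apply
Lemma~\ref{lem:aut} with $j$ factors equal to $b$, one equal to
$\lfloor\ell_*/b^j\rfloor$ and the rest equal to $1$. The resulting automaton has
width $v\le B/2$, length $m\le c_0n$ and gain $\ell\ge\ell_*/2$. In particular
\begin{equation}\label{eq:gain}
  \ell\ge n^{1/4},\qquad \frac{\ell}{\sqrt n}\ge e^{-Ck}\Big(\frac{B^2}n\Big)^{1/6}.
\end{equation}

\step{Step 1 (the model).}
Continue the signs up to time $n$ and freeze the state after time $m$. Let
$s_t=2$ if $t>m$ and $\chi=-1$, and let $s_t=1$ otherwise. Thus $s_t$ is a
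function of $t$ and $\kappa_{t-1}$. Put $Y_0=0$ and
\[
  Y_t=\epsilon_t\,(s_t+\kappa_{t-1}/n^2),\qquad X_t=(-1)^t+t/n^3 .
\]
The value of $Y_t$ determines $(\kappa_{t-1},\epsilon_t)$ and hence $\kappa_t$, so
$Y$ is a Markov chain. It takes at most $2v\le B$ values at each time. Its
conditional mean is zero, its conditional variance is at least one, and
$|Y_t|\le3$. At unreachable values of the lag we use the transition law of a
reachable one. Over a window of length $k'$, the sum of the
$\wt X_t\wt X_t^\top$ is $k'I+O(1)$. So the three assumptions hold with $K=3$.
Since $X_{t-1}$ determines $t$, the transition law is a fixed function of
$(Y_{t-1},X_{t-1})$.

\step{Step 2 (reduction to a sum).}
The first equation in \eqref{eq:qmle} reads
$n\wh\omega_n=\sum Y_t-\wh\alpha_n\sum Y_{t-1}-\wh\gamma_n\sum X_{t-1}$. Here
$n^{-1}\sum Y_t$ is the first coordinate of $S_n$, and $|\sum X_{t-1}|\le2$. Put
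$M=\sum_{t\le n}s_t\epsilon_t$. By Lemma~\ref{lem:loc}, with probability at least
$1-1/n$, the statistic $\wh T_n$ has the sign of $\wh\omega_n$ and
$|n\wh\omega_n-M|\le C\log n$.

Write $M=\ell\chi+\Xi+s_nS'$, where $(\chi,\Xi)$ is balanced and independent of
$S'=\sum_{t>m}\epsilon_t$. Let $\varpi=\max_i\P(S'=i)$, which is of order
$n^{-1/2}$. Conditioning on $(\chi,\Xi)$ gives
$\P(|M|\le C\log n)\le C\varpi\log n$. Therefore
\begin{equation}\label{eq:sign}
  \P(\wh T_n>0)\ge\tfrac12+\tfrac12\E\sign(M)-C\log n/\sqrt n .
\end{equation}

\step{Step 3 (the median bias).}
Given $\chi=0$, the variable $M$ is symmetric. Given $\chi=1$ or $\chi=-1$, the
variable $\Xi$ has the same symmetric law. Let $\Xi_1$ have this law and be
independent of $S'$. For a symmetric variable $Z$ we have
$\E\sign(\pm\ell+Z)=\pm\P(-\ell<Z\le\ell)$. Thus
\[
  \E\sign(M)=\P(\chi=1)\big\{\P(-\ell<\Xi_1+S'\le\ell)
                         -\P(-\ell<\Xi_1+2S'\le\ell)\big\}.
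\]
Since $\P(\chi=1)\ge1/4$,
\[
  \ell^2+\E\Xi_1^2=\E\Big[\Big(\sum_{t\le m}\epsilon_t\Big)^2\,\Big|\,\chi=1\Big]
  \le4c_0n .
\]
So $\ell+|\Xi_1|\le\sqrt n/5$ with probability at least $0.9$. Given such a value
of $\Xi_1$, the first event in the braces allows $\ell$ values of $S'$ of the
right parity. By the de Moivre--Laplace theorem each has probability at least
$0.9\varpi$. Given any value of $\Xi_1$, the second event allows at most
$\ell/2+1$ values. Hence
\[
  \E\sign(M)\ge\tfrac14(0.81\ell-0.5\ell-1)\varpi\ge\ell\varpi/16 .
\]
Together with \eqref{eq:gain} and \eqref{eq:sign}, this proves the theorem. \done

\paragraph*{Proof of Proposition~\ref{pr:mart}}
Put $\varepsilon=(N^2/n)^{1/6}$. We may assume $\varepsilon\le1/C$ for any given
constant $C$, since otherwise there is nothing to prove. The general inequalities
\eqref{eq:shell} and \eqref{eq:pert} are used again below.

\step{Step 0 (hybrid statistics).}
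Let $k_j=\lceil n2^{-j}\rceil$, and let $J$ be the largest integer with
$2^{-J}\ge\varepsilon^3$. Since $n\varepsilon^3=N\sqrt n$, we have
$\sqrt n\le k_J\le3n\varepsilon^3$. Define
\[
  W_j=\frac{w(\bar h)}{\sqrt n}\Big(\sum_{t\le n-k_j}U_t+\sum_{t>n-k_j}\wt U_t\Big),
  \qquad \Delta_j=\dc(W_j).
\]
Given the states, $W_0$ is standard Gaussian. Hence $\Delta_0=0$.

Fix $j<J$ and a convex set $\cC$ other than $\emptyset$ and $\R^r$. Put
$t_0=n-k_j$, $t_1=n-k_{j+1}$, $k=t_1-t_0$ and $\sigma=\sqrt{k/n}$. Then
$k_j/3\le k\le k_j/2$, and $W_j$ and $W_{j+1}$ differ only through the times
$t_0<t\le t_1$. Define the $\cG_{t_0}$-measurable quantities
\[
  a=\frac1{\sqrt n}\sum_{t\le t_0}U_t,\quad
  h^\flat=\E[\bar h\mid\cG_{t_0}]\in\cD,\quad
  z_0=w(h^\flat)a,\quad
  \delta=\frac{\dist(z_0,\partial\cC)}{\sigma}.
\]

\step{Step 1 (a smooth test function).}
Condition on $\cG_{t_0}$. The quantities
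\[
  h^\circ=\frac1n\sum_{t\notin(t_0,t_1]}h_t,\qquad
  \Sigma^\circ=\frac1k\sum_{t>t_1}\Sigma_t
\]
are then functions of $(\xi_t)_{t\ge t_1}$. For all values of these states,
$\|h^\circ-h^\flat\|\le C\sigma^2$ and the eigenvalues of $\Sigma^\circ$ lie in
$[1/C,C]$. For $y=(y',y'')\in\R^d\times\R^{d'}$, put
\[
  w_y=w(h^\circ+\sigma^2y''),\qquad
  \mu_y=\sigma^{-1}\big(w_y-w(h^\flat)\big)a+w_yy',\qquad
  \Omega_y=w_y\Sigma^\circ w_y^\top,
\]
and let $\varphi_y$ be the density of $N(\mu_y,\Omega_y)$. By mollifying an
indicator, choose a smooth function $\vartheta$ that equals one on $\cD$, has
compact support in the domain of $w$, and has derivatives up to order $\bar d+3$
bounded by $C$. Define
\[
  \psi(y)=\vartheta(h^\circ+\sigma^2y'')
  \int\big\{\one_{\cC}(z_0+\sigma z)-\one_{\cC}(z_0)\big\}\varphi_y(z)\,dz,
\]
with $\psi(y)=0$ where $w_y$ is undefined. Let $\Psi(y,x)$ be the expectation of
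$\psi(y)$ over the chain started from $\xi_{t_1}=x$.

Take $\zeta_t,\wt\zeta_t$ as in Lemma~\ref{lem:smooth}, and sum them over
$t_0<t\le t_1$. At $y=\sum\zeta_t$ we have $h^\circ+\sigma^2y''=\bar h$. At this
$y$, the vector $(W_{j+1}-z_0)/\sigma$ has density $\varphi_y$ given everything
except $(G_t)_{t>t_1}$. The same holds for $W_j$ at $y=\sum\wt\zeta_t$. By the
Markov property at time $t_1$,
\begin{equation}\label{eq:swap}
  \P(W_{j+1}\in\cC\mid\cG_{t_0})-\P(W_j\in\cC\mid\cG_{t_0})
  =\E\Big[\Psi\Big(\sum\zeta_t,\xi_{t_1}\Big)
          -\Psi\Big(\sum\wt\zeta_t,\xi_{t_1}\Big)\,\Big|\,\cG_{t_0}\Big].
\end{equation}

\step{Step 2 (its derivatives).}
Let $\Lambda=(1+\sigma\|a\|)(1+\|y\|)$, and consider derivatives in $y$ of orders
$0,\dots,\bar d+3$. The domain of $w$ is convex, so
$\|w_y-w(h^\flat)\|\le C\sigma^2(1+\|y\|)$. Each derivative of $w_y$ carries a
factor $\sigma^2$. Thus $\mu_y$ and its derivatives are at most $C\Lambda$. The
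matrix $\Omega_y$ has eigenvalues in $[1/C,C]$ and derivatives at most $C$. It
follows that the derivatives of $\varphi_y(z)$ are at most
\[
  C\Lambda^{\bar d+3}(1+\|z-\mu_y\|)^{2\bar d+6}\varphi_y(z).
\]
The expression in braces in the definition of $\psi$ vanishes for $\|z\|<\delta$.
Its absolute value is therefore at most
$(1+\|z\|)^2(1+\delta)^{-2}\le C\Lambda^2(1+\|z-\mu_y\|)^2(1+\delta)^{-2}$.
Hence the derivatives of $\psi$, and so those of $\Psi$, are at most
$C\Lambda^q(1+\delta)^{-2}$.

Apply Lemma~\ref{lem:smooth} to \eqref{eq:swap} and take expectations. We have
$(1+\sigma\|a\|)^q\le1+C\sigma(1+\|a\|)^q$, and $\E\|a\|^q\le C$ by Burkholder's
inequality. This gives
\begin{equation}\label{eq:onestep}
  \big|\P(W_{j+1}\in\cC)-\P(W_j\in\cC)\big|
  \le C\Big(\frac{N^2}k\Big)^{1/6}\big\{\E(1+\delta)^{-2}+\sigma\big\}.
\end{equation}

\step{Step 3 (anti-concentration).}
We have $\E[\|W_j-z_0\|\mid\cG_{t_0}]\le C\sigma(1+\sigma\|a\|)$. So on
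$\{\sigma\|a\|\le1\}$ the event $\|W_j-z_0\|\le C\sigma$ has conditional
probability at least $1/2$. By \eqref{eq:shell}, for $u\ge0$,
\[
  \P(\delta\le u)\le\P(\sigma\|a\|>1)
   +2\P\big(\dist(W_j,\partial\cC)\le(u+C)\sigma\big)
  \le C(1+u)\sigma+4\Delta_j .
\]
Integrating against $2(1+u)^{-3}du$ yields
$\E(1+\delta)^{-2}\le C\sigma+4\Delta_j$.

\step{Step 4 (recursion).}
Insert this in \eqref{eq:onestep} and take the supremum over $\cC$:
\[
  \Delta_{j+1}\le(1+C\varepsilon2^{j/6})\Delta_j+C\varepsilon2^{-j/3},
  \qquad j<J .
\]
Since $\sum_{j<J}C\varepsilon2^{j/6}\le C\varepsilon^{1/2}\le1$, the product of
the factors $1+C\varepsilon2^{j/6}$ is at most $e$. Therefore
$\Delta_J\le C\varepsilon$. Finally,
$\E\|W-W_J\|^2\le Ck_J/n\le C\varepsilon^3$, so
$\P(\|W-W_J\|>\varepsilon)\le C\varepsilon$. By \eqref{eq:pert},
$\dc(W)\le C\varepsilon$. \done

\paragraph*{Proof of Lemma~\ref{lem:ell}}
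Fix $v\in\R^d$ and a block $I_j$ with first element $s+1$. Write
\[
  v^\top Z_{t-1}=\wt v^\top\wt X_{t-1}+\sum_{i=1}^pv_iY_{t-i},\qquad
  \Gamma^2=\sum_{t\in I_j}\E[(v^\top Z_{t-1})^2\mid\cF_s].
\]
Take $t=s+p+1\in I_j$ and $1\le l\le p$, and condition on
$\cF_{t-l-1}\supseteq\cF_s$. The lags with $i>l$ are then known. The standard
deviation of $Y_{t-l}$ is at least $K^{-1/2}$, and that of each $Y_{t-i}$ with
$i<l$ is at most $K$. Hence
\[
  \Gamma\ge K^{-1/2}|v_l|-K\sum_{i<l}|v_i| .
\]
By induction on $l$, all $|v_l|\le C\Gamma$. The responses are bounded, so also
$|\wt v^\top\wt X_{t-1}|\le C\Gamma$ for every $t\in I_j$. Thus
\[
  C\Gamma^2\ge\sum_{i=1}^pv_i^2+\sum_{t\in I_j}(\wt v^\top\wt X_{t-1})^2 .
\]
The last $k\ge\sqrt{n'}$ blocks contain at least $(p+1)\sqrt{n'}\ge\sqrt n$ times.
Summing over them and using Assumption~\ref{as:col} proves the first claim. The
second follows from the case $k=n'$ and Assumption~\ref{as:bd}. \done

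\paragraph*{Proof of Lemma~\ref{lem:loc}}
We use the fixed-point argument of \citet{DZ}, with $\bar A_n$ in place of the
ergodic limit. Each entry of $nS_n$, $n(A_n-\bar A_n)$ and $n(L_n-\bar L_n)$ is a
sum of at most $n$ martingale differences bounded by $C$. By Azuma's inequality,
with probability at least $1-1/n$,
\[
  \|S_n\|+\|A_n-\bar A_n\|+\|L_n-\bar L_n\|\le Cr_n .
\]
Work on this event. For $n\ge C$, Lemma~\ref{lem:ell} gives $A_n\succeq I/C$.
Since $g'$ is Lipschitz, the left side of \eqref{eq:qmle} at $\theta_0+v$ equals
$S_n-A_nv-Q(v)$, where $Q$ is continuous and $\|Q(v)\|\le C\|v\|^2$. For
$n\ge C$, the map $v\mapsto A_n^{-1}\{S_n-Q(v)\}$ sends a closed ball of radius
$Cr_n$ into itself. Brouwer's theorem gives a root in that ball. The root is
unique, because $g'>0$ and the $Z_{t-1}$ span $\R^d$, so that the left side of
\eqref{eq:qmle} is the gradient of a strictly concave function.

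By Assumption~\ref{as:bd}, $\|\wh A_n-A_n\|+\|\wh L_n-L_n\|\le Cr_n$. With
$v=\wh\theta_n-\theta_0$, we have $\wh A_nv-S_n=(\wh A_n-A_n)v-Q(v)$, whose norm
is at most $Cr_n^2$. \done

\paragraph*{Proof of Lemma~\ref{lem:var}}
Put $F_t=u_t(\xi_t)$ and $\bar F_t=P_tu_t(\xi_{t-1})$. Primes refer to an
independent copy of the chain.

\step{Step 1 (two telescoping sums).}
Define
\[
  v_t=\E F_t^2-\E\bar F_t^2=\E(F_t-\bar F_t)^2,\qquad
  s_t=\E|F_t-F_t'|-\E|\bar F_t-\bar F_t'| .
\]
Since $|F_t|\le1$ and $|\bar F_t-F_{t-1}|\le1/k$, we have $\sum_tv_t\le3$ and
$\sum_ts_t\le4$.

Fix $t$. Let $m(x)=P_tu_t(x)$ and $a(x)=\E[|F_t-\bar F_t|\mid\xi_{t-1}=x]$. Then
$s_t=\E\,\Gamma(\xi_{t-1},\xi_{t-1}')$, where
\[
  \Gamma(x,x')=\E\big[|F_t-F_t'|\,\big|\,\xi_{t-1}=x,\ \xi'_{t-1}=x'\big]
               -|m(x)-m(x')| .
\]
Jensen's inequality gives $\Gamma\ge0$. Applied to $F_t'$ alone, and followed by
the triangle inequality, it also gives
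\begin{equation}\label{eq:Gamma}
  \Gamma(x,x')\ge a(x)-2|m(x)-m(x')| .
\end{equation}

\step{Step 2 (covering).}
For $u>0$, let $E_u=\{x:u<a(x)\le2u\}$. If $x\in E_u$, Markov's inequality and
(M1) give
\[
  \nu_t\big(|u_t-m(x)|\le4u\big)
  \ge\frac1NP_t\big(x,\{|u_t-m(x)|\le4u\}\big)\ge\frac1{2N}.
\]
So a subset of $m(E_u)$ whose points are more than $8u$ apart has at most $2N$
elements. Taking a maximal such subset, we cover $m(E_u)$ by at most $2N$
intervals of length $16u$. Hence $E_u$ splits into at most $128N$ measurable
classes, on each of which $m$ varies by at most $u/4$.

If $x$ and $x'$ lie in the same class, then $\Gamma(x,x')\ge u/2$ by
\eqref{eq:Gamma}. By the Cauchy--Schwarz inequality, $\xi_{t-1}$ and $\xi_{t-1}'$
lie in the same class with probability at least
$\P(\xi_{t-1}\in E_u)^2/(128N)$. Therefore
\[
  \P(\xi_{t-1}\in E_u)\le16\sqrt{Ns_t/u}.
\]

\step{Step 3 (summation).}
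Let $\lambda>0$. On $\{a\le\lambda\}$ use Step~2 with $u=\lambda2^{-i}$, $i\ge1$.
On $\{a>\lambda\}$ use $\E\,a(\xi_{t-1})^2\le v_t$. This gives
\[
  \E\,a(\xi_{t-1})
  \le32\sqrt{Ns_t\lambda}\sum_{i\ge1}2^{-i/2}+\frac{v_t}\lambda
  \le78\sqrt{Ns_t\lambda}+\frac{v_t}\lambda .
\]
By Step~1, $\sum_t\sqrt{s_t}\le2\sqrt k$. So the sum over $t$ is at most
$156\sqrt{Nk\lambda}+3/\lambda$. Take $\lambda=(Nk)^{-1/3}$. \done

\paragraph*{Proof of Lemma~\ref{lem:smooth}}
Define
\[
  u_t(y,x)=\E\Big[\Psi\Big(y+\sum_{i=t+1}^k\wt\zeta_i,\ \xi_k\Big)\,\Big|\,\xi_t=x\Big],
  \qquad
  \bar u_t(y,x)=\int u_t(y,x')P_t(x,dx'),
\]
and $D_t(y)=u_t(y,\xi_t)-\bar u_t(y,\xi_{t-1})$.

\step{Step 1 (variation at a fixed $y$).}
Given the states, $\sum_{i>t}\wt\zeta_i$ is Gaussian, with mean and covariance
bounded by $C$. So the derivatives of $u_t$ and $\bar u_t$ up to order $\bar d+3$
are at most $C(1+\|y\|)^q$. Given $\xi_{t-1}$, the vector $\wt\zeta_t$ is
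independent of the later states and Gaussian vectors. Hence
\begin{equation}\label{eq:back}
  u_{t-1}(y,x)=\E\big[\bar u_t(y+\wt\zeta_t,x)\mid\xi_{t-1}=x\big].
\end{equation}
The conditional mean and covariance of $\wt\zeta_t$ are at most $C/k$. By Taylor's
formula, for every multi-index $\beta$ with $|\beta|\le\bar d+1$,
\[
  |\partial^\beta u_{t-1}(y,x)-\partial^\beta\bar u_t(y,x)|\le C(1+\|y\|)^q/k .
\]
Apply Lemma~\ref{lem:var} to the functions
$\partial^\beta u_t(y,\cdot)/\{C(1+\|y\|)^q\}$ and the chain started at a time
$\tau<k$. We obtain
\[
  \E\Big[\sum_{t>\tau}|\partial^\beta D_t(y)|\,\Big|\,\cG_\tau\Big]
  \le C(1+\|y\|)^q(Nk)^{1/3}.
\]
Put $q'=q+\bar d+1$ and
$Q_t=\sum_{|\beta|\le\bar d+1}\int|\partial^\beta D_t(y)|(1+\|y\|)^{-q'}dy$.
Integrating over $y$ gives
\begin{equation}\label{eq:Q}
  \E\Big[\sum_{t>\tau}Q_t\,\Big|\,\cG_\tau\Big]\le C(Nk)^{1/3},\qquad0\le\tau<k .
\end{equation}

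\step{Step 2 (Lindeberg replacement).}
Let $y_t=\sum_{i\le t}\zeta_i$ and $\Lambda_t=(1+\max_{i\le t}\|y_i\|)^{q'}$. The
inequalities of Doob and Burkholder give $\E\Lambda_k\le C$. The difference to be
bounded is $\E u_k(y_k,\xi_k)-\E u_0(0,\xi_0)$. By \eqref{eq:back} and
$\E[D_t(y_{t-1})\mid\cG_{t-1}]=0$, it equals
\[
  \sum_{t=1}^k\E\big[\bar u_t(y_{t-1}+\zeta_t,\xi_{t-1})
                 -\bar u_t(y_{t-1}+\wt\zeta_t,\xi_{t-1})\big]
  +\sum_{t=1}^k\E\big[D_t(y_t)-D_t(y_{t-1})\big].
\]
Given $\cG_{t-1}$, the vectors $\zeta_t$ and $\wt\zeta_t$ have the same first and
second moments. A third-order Taylor expansion bounds the first sum by
$Ck^{-1/2}$.

\step{Step 3 (the second sum).}
Applying $|f(0)|\le\int_0^1(|f|+|f'|)$ in each coordinate gives
\[
  |f(y)|\le\sum_{\beta\in\{0,1\}^{\bar d}}\int_{y+[0,1]^{\bar d}}|\partial^\beta f| .
\]
Use this for the first derivatives of $D_t$ along the segment from $y_{t-1}$ to
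$y_t$, whose length is at most $2K/\sqrt k$. We get
$|D_t(y_t)-D_t(y_{t-1})|\le Ck^{-1/2}\Lambda_{t-1}Q_t$. The process $\Lambda$ is
adapted and nondecreasing. With $\Lambda_{-1}=0$, inequality \eqref{eq:Q} gives
\[
  \E\sum_{t=1}^k\Lambda_{t-1}Q_t
  =\E\sum_{\tau=0}^{k-1}(\Lambda_\tau-\Lambda_{\tau-1})\sum_{t>\tau}Q_t
  \le C(Nk)^{1/3}\,\E\Lambda_k .
\]
The second sum is therefore at most $Ck^{-1/2}(Nk)^{1/3}=C(N^2/k)^{1/6}$. \done

\paragraph*{Proof of Lemma~\ref{lem:aut}}
We multiply the gain by running a random walk whose steps are outputs of a
smaller automaton.

\step{Step 1 (composition of balanced pairs).}
Let $a,\ell\ge1$ be integers, and let $(\chi_i,\Xi_i)$, $i\ge1$, be independent
copies of a balanced pair. Let $\tau$ be the first time that the partial sums of
the $\chi_i$ reach $\pm a$. Let $\chi'$ be the sign of the point reached if
$\tau\le4a^2$, and zero otherwise. Put
\[
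  \Xi'=\sum_{i\le4a^2}(\ell\chi_i+\Xi_i)-a\ell\chi' .
\]
We claim that $(\chi',\Xi')$ is balanced. First,
$\E\tau=a^2/\P(\chi_1\ne0)\le2a^2$, so $\P(\chi'\ne0)\ge1/2$. Changing the sign of
all the variables shows that $(\chi',\Xi')$ and $(-\chi',-\Xi')$ have the same
law. In particular, $\Xi'$ is symmetric on $\{\chi'=0\}$. On $\{\chi'\ne0\}$ we
have
\[
  \Xi'=\sum_{i\le4a^2}\Xi_i+\ell\sum_{\tau<i\le4a^2}\chi_i .
\]
Changing the sign of all the $\Xi_i$, and of the $\chi_i$ with $i>\tau$,
preserves the joint law. On this event it fixes $\chi'$ and reverses $\Xi'$. This
proves the claim.

\step{Step 2 (the first level).}
Take $(\chi_i,\Xi_i)=(\epsilon_i,0)$, $\ell=1$ and $a=b$, and store the position
of the stopped walk. This automaton has gain $b$, width $2b+1$ and length $4b^2$,
which proves the case $k=1$.

\step{Step 3 (further levels).}
Suppose that an automaton $\mathcal A$ has gain $\ell$, width $v$ and length $m$,
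and let $1\le a\le b$. Divide time into $4a^2$ rounds. Divide each round into
$2a+1$ segments of length $m$, labelled $-a,\dots,a$. The new automaton keeps a
position in $\{-a,\dots,a\}$, initially zero. In each round it runs $\mathcal A$
on the segment labelled by its position at the start of the round, and ignores
the other segments. It adds the output to its position, unless the position is
already $\pm a$. Its final output is the sign of the position if this is $\pm a$,
and zero otherwise.

The segment used in round $i$ is determined by the earlier rounds. The signs of
round $i$ therefore sum to $\ell\chi_i+\Xi_i$, where $\chi_i$ is the output of
$\mathcal A$ and the pairs $(\chi_i,\Xi_i)$ are independent and identically
distributed. They are balanced, because the ignored segments only add an
independent symmetric variable to $\Xi_i$. By Step~1 the new automaton has gain
$a\ell$. Its length is $4a^2(2a+1)m\le12a^3m$.

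While $\mathcal A$ is running, the position equals the label of the current
segment. This is a function of time and need not be stored. At all other times it
suffices to store the position and one bit recording whether the current round
has been used. The width is thus at most $v+2(2a+1)\le v+6b$. The lemma follows by
induction with $a=b_2,\dots,b_k$. \done

\paragraph*{Proof of Proposition~\ref{pr:slow}}
Let $y_-<y_+$ be the stable equilibria. Choose $u>0$ and $\lambda<1$ such that the
intervals $I_\pm=[y_\pm-u,y_\pm+u]\subset(0,1)$ are at least $u$ apart, and such
that $|\mu_t-y_\pm|\le\lambda u$ whenever all $p$ lags lie in $I_\pm$. A beta law
with precision $\phi$ is sub-Gaussian with variance proxy $1/\{4(\phi+1)\}$
\citep{MA}. So from such lags, the next response leaves $I_\pm$ with probability
at most $2e^{-c\phi}$, where $c=2(1-\lambda)^2u^2$. We may assume
$4e^{-c\phi}<1$.

Start two chains from lag vectors $\mathbf y_\pm\in I_\pm^p$, and drive them by
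the same uniform variables through the quantile transform. For fixed $\phi$ the
beta family has monotone likelihood ratio in its mean. Since all
$\alpha_i\ge0$, the two paths stay ordered. Both remain in their intervals for $m$
steps with probability at least $(1-4e^{-c\phi})^m$. If $f_m(\mathbf y)$ denotes
the mean of $Y_m$ from initial lags $\mathbf y$, it follows that
\[
  f_m(\mathbf y_+)-f_m(\mathbf y_-)\ge u(1-4e^{-c\phi})^m .
\]
The transition densities are positive, so under a stationary law the lag vector
$\mathbf Y_0$ lies in each of $I_\pm^p$ with probability at least some
$\pi_0>0$. Hence
$\E|f_m(\mathbf Y_0)-\E Y_m|\ge\pi_0u(1-4e^{-c\phi})^m$.

Let $\mathcal H_i$ be the $\sigma$-field generated by the innovations up to time
$i$. By Jensen's inequality, the martingale difference
$\E[Y_m\mid\mathcal H_{-i}]-\E[Y_m\mid\mathcal H_{-i-1}]$ has $L^q$ norm at most
$\|Y_{m+i}-\wt Y_{m+i}\|_q$ \citep[Theorem~1]{Wu}. Summing over $i\ge0$ gives
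$\|\E[Y_m\mid\mathcal H_0]-\E Y_m\|_q\le\Theta_{m,q}(Y)$. Since $\mathbf Y_0$ is
$\mathcal H_0$-measurable, we conclude that
$\Theta_{m,q}(Y)\ge\pi_0u(1-4e^{-c\phi})^m$. Take $m$-th roots and let
$m\to\infty$. \done

\begin{thebibliography}{99}

\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
Bhattacharya, R.~N. and Ranga Rao, R. (1976). \emph{Normal Approximation and
Asymptotic Expansions}. Wiley.

\bibitem[Bolthausen(1982)]{Bol}
Bolthausen, E. (1982). Exact convergence rates in some martingale central limit
theorems. \emph{Ann. Probab.} 10, 672--688.

\bibitem[Braverman et~al.(2020)]{BGW}
Braverman, M., Garg, S. and Woodruff, D.~P. (2020). The coin problem with
applications to data streams. \emph{Proc. 61st IEEE FOCS}.

\bibitem[Braverman et~al.(2021)]{BGZ}
Braverman, M., Garg, S. and Zamir, O. (2021). Tight space complexity of the coin
problem. \emph{Proc. 62nd IEEE FOCS}.

\bibitem[Cai et~al.(2026)]{CLZ}
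Cai, Z.-J., Lu, C. and Zhang, Z.-S. (2026). Sharp Berry--Esseen bounds for weakly
dependent sums under Bartlett studentization. arXiv:2612.05957.

\bibitem[Debaly and Zotsa-Ngoufack(2026)]{DZ}
Debaly, Z.~M. and Zotsa-Ngoufack, A.~B. (2026). Uniform Gaussian approximation
for the quasi-likelihood estimator for a weakly dependent nonlinear time series
models. arXiv:2609.04613.

\bibitem[Ding et~al.(1993)]{DGE}
Ding, Z., Granger, C.~W.~J. and Engle, R.~F. (1993). A long memory property of
stock market returns and a new model. \emph{J. Empirical Finance} 1, 83--106.

\bibitem[Dolgopyat and Hafouta(2023)]{DH}
Dolgopyat, D. and Hafouta, Y. (2023). A Berry--Esseen theorem and Edgeworth
expansions for uniformly elliptic inhomogeneous Markov chains. \emph{Probab.
Theory Related Fields} 186, 439--476.

\bibitem[Fan and Shao(2018)]{FS}
Fan, X. and Shao, Q.-M. (2018). Berry--Esseen bounds for self-normalized
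martingales. \emph{Commun. Math. Stat.} 6, 13--27.

\bibitem[Fokianos et~al.(2009)]{FRT}
Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression.
\emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

\bibitem[Gorgi and Koopman(2023)]{GK}
Gorgi, P. and Koopman, S.~J. (2023). Beta observation-driven models with
exogenous regressors: a joint analysis of realized correlation and leverage
effects. \emph{J. Econometrics} 237.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.

\bibitem[Jirak(2016)]{Jir}
Jirak, M. (2016). Berry--Esseen theorems under weak dependence. \emph{Ann.
Probab.} 44, 2024--2063.

\bibitem[Kauppi and Saikkonen(2008)]{KS}
Kauppi, H. and Saikkonen, P. (2008). Predicting U.S. recessions with dynamic
binary response models. \emph{Rev. Econ. Stat.} 90, 777--791.

\bibitem[Marchal and Arbel(2017)]{MA}
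Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and
Dirichlet distributions. \emph{Electron. Commun. Probab.} 22, no.~54.

\bibitem[Mertens and Zamir(1977)]{MZ}
Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded
martingale. \emph{Israel J. Math.} 27, 252--276.

\bibitem[Paterson et~al.(2009)]{PPTWZ}
Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009). Maximum
overhang. \emph{Amer. Math. Monthly} 116, 763--787.

\bibitem[Williams and Hafouta(2026)]{WH}
Williams, B. and Hafouta, Y. (2026). Berry--Esseen bounds for statistics of
non-stationary, $\phi$-mixing random variables. arXiv:2604.03712.

\bibitem[Wu et~al.(2026)]{WLKR}
Wu, W., Le, D., Kuchibhotla, A.~K. and Rinaldo, A. (2026). Berry--Esseen bounds
for multivariate martingale difference sequences in the Kolmogorov distance.
arXiv:2605.03100.

\bibitem[Wu(2005)]{Wu}
Wu, W.~B. (2005). Nonlinear system theory: another look at dependence.
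\emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\end{thebibliography}
\end{document}
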